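# Wake-Up Calls versus Energy in Sensor Scheduling for Tracking a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking policies of Atia, Veeravalli and Fuemmeler rely on an external mechanism that wakes sensors at no cost. We ask how far its use can be reduced when sensors also have sleep timers. We consider a large $d$-dimensional grid of disjoint, perfectly sensed cells, and an object performing a symmetric random walk that has bounded steps and may pause. With a budget of $\beta$ wake-up calls per slot, we find the least number of awake sensors per slot needed for error-free tracking, to leading order as $\beta$ approaches its critical value. The answer is a constant times $\log\log(1/\beta)$ on a line, and a constant times $\beta^{-1}\log(1/\beta)$ in the plane. In dimension three and above, energy independent of the network size is possible if and only if $\beta$ exceeds the capacity $\gamma$ of the set of steps. Just above this threshold, the answer is a constant times $\log^2(1/(\beta-\gamma))$. All three constants are explicit. The lower bounds hold for every policy, and per-sensor distance rules attain them asymptotically. The planar result extends to any fixed detection rate.

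## I. Introduction

A sensor network saves energy by keeping awake only the sensors that a moving object may reach next. Something must then wake the other sensors as the object approaches. An external signal, which we refer to as a *call*, arrives exactly when it is needed but has to be transmitted. A timer needs no signal, but must be set before the object's path is known.

Atia, Veeravalli and Fuemmeler [1] studied the *scheduling* problem, in which calls are free and unlimited. They derived $\mathrm{Q_{MDP}}$ and point-based policies, and obtained lower bounds from an observable-after-control assumption. For disjoint cells and a small energy price, their $\mathrm{Q_{MDP}}$ policy makes no errors and uses the least energy of any error-free policy. What remains to be improved is its use of calls, which on a grid it makes at a constant rate. In this paper we determine how far that rate can be lowered, and at what cost in energy.

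The opposite extreme is the *sleeping* problem of Fuemmeler and Veeravalli [2], extended in [3], which allows timers only. There, errors can be avoided by letting each sensor sleep until the object could first reach it. This takes $O(\log n)$ awake sensors on a line of $n$ cells and $O(\sqrt n)$ in the plane, an observation that we recall from [2]. Pattem et al. [4] compared selective and duty-cycled activation. Hajek et al. [5] optimized a related tradeoff between paging and registration, in which the object reports its own position. We know of no earlier bounds on the tradeoff between calls and energy.

We treat the line, the plane and higher dimensions in turn. From [1], [2] we take the idea of revealing the object's past to the controller and then analyzing each sensor separately. Our lower bounds come from explicit potentials for these per-sensor problems. Our policies mostly use timers roughly proportional to the squared distance from the object, in the spirit of the walk-on-spheres method [6]. The role of capacity as the growth rate of the region swept by a walk is classical [7].

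Section II gives the model and the main theorem. Section III constructs the policies and proves the matching lower bounds. Section IV compares the result with the policy of [1] when calls have a price, and Section V concludes.

## II. Scheduling Problem

### A. Motion and sensing models

We use the simple sensing model of [1, Sec. II-A]. Each of the $n=(2N+1)^d$ cells of $\Lambda=\{-N,\dots,N\}^d$ holds one sensor. The object is observed exactly when the sensor of its cell is awake.

The location $b_k$ is a random walk with $b_0=0$ and step law $\mu$. Throughout, **$\mu$ is symmetric, $\mu(0)>0$, and the support $S$ of $\mu$ is finite and generates $\mathbb Z^d$.** The problem ends at the exit time $T$ from $\Lambda$, for which $\mathsf E T=\Theta(N^2)$. In the analysis the walk continues after $T$.

For $d=1$, let $\|y\|=|y|$. For $d\ge2$, let $\langle x,y\rangle=x^{\mathsf T}\Sigma^{-1}y$, where $\Sigma$ is the covariance matrix of $\mu$. Let $\|\cdot\|$ be the associated norm and $\omega$ the volume of its unit ball. In the plane, $\omega=\pi\sqrt{\det\Sigma}$. Put $R=\max_{z\in S}\|z\|$. For $d\ge3$, the capacity of $S$ is
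$$\gamma=\sum_{z\in S}\Pr[z+b_t\notin S\text{ for all }t\ge1]>0 .$$

### B. Timers, calls and costs

All sensors are awake in slot $0$, free of charge. After each slot $k<T$, a central controller, which may randomize, takes two kinds of action.

1. It gives each awake sensor a timer $s\in\{1,2,\dots,\infty\}$. Unless called earlier, that sensor is next awake in slot $k+s$.
2. It may call any sleeping sensors. A called sensor discards its timer and is awake in slot $k+1$.

Unlimited calls give the model of [1], and forbidding calls gives that of [2].

A *wake* is a pair $(k,\ell)$ such that sensor $\ell$ is awake in slot $k$. Let $W$ be the number of wakes with $1\le k<T$, and let $K$ be the number of calls. Let $H$ be the number of slots $0\le k<T$ in which the object is observed. The *energy*, *call rate* and *detection rate* are $\mathsf EW/\mathsf ET$, $\mathsf EK/\mathsf ET$ and $\mathsf EH/\mathsf ET$.

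A policy is *error-free* if its detection rate is $1$. Equivalently, after every slot $k<T$, all sensors in $(b_k+S)\cap\Lambda$ are almost surely due to be awake in slot $k+1$.

### C. Optimal tradeoff

Let $\mathcal E_N(\beta,D)$ be the infimum of the energy over policies with call rate at most $\beta$ and detection rate at least $D$. We write $\mathcal E(\beta,D)\sim f(\beta)$ if both $\liminf_N\mathcal E_N$ and $\limsup_N\mathcal E_N$ are asymptotic to $f(\beta)$.

**Theorem 1.** *Fix $\mu$ as above.*

*(i) If $d=1$, then as $\beta\downarrow0$,*
$$\mathcal E(\beta,1)\sim 2R\log\log\frac1\beta .$$

*(ii) If $d=2$ and $D\in(0,1]$ is fixed, then as $\beta\downarrow0$,*
$$\mathcal E(\beta,D)\sim\frac{2\omega^2D^2}{\beta}\log\frac1\beta .$$

*(iii) If $d\ge3$, then $\mathcal E_N(\beta,1)=\Omega(n^{1-2/d})$ for each fixed $\beta<\gamma$, and $\mathcal E_N(\gamma,1)\to\infty$. As $\beta\downarrow\gamma$,*
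$$\mathcal E(\beta,1)\sim\frac{2\gamma}{(d-2)^2}\log^2\frac1{\beta-\gamma}.$$

## III. Approximate Solutions and Lower Bounds

We fix a small $\eta>0$ and take limits in the following order: first $N\to\infty$, then $\beta$ to its critical value, and last $\eta\to0$. Constants $C$ may depend on $\mu$ and $\eta$ and may change between occurrences. The constants in $O(\eta)$ do not depend on $\eta$. We write $O_*(1)$ for a quantity that stays bounded as $N\to\infty$ with everything else fixed. When a sensor $\ell$ is understood, $Y_k=b_k-\ell$ is the object's displacement from it.

### A. Random walk estimates

Let $p_t(y)=\Pr[b_t=y]$, $G_s=\sum_{t=0}^{s-1}p_t$ and $P^sF(y)=\mathsf EF(y+b_s)$. The maximal form of Hoeffding's inequality gives
$$\Pr\Big[\max_{t\le s}\|b_t\|\ge x\Big]\le Ce^{-x^2/(Cs)} .\tag{1}$$
In particular, $\mathsf E\|b_s\|^j=O(s^{j/2})$ for fixed $j$.

Before $T$, the walk spends $O_*(1)$ expected slots within any fixed distance of the boundary. Indeed, from each such slot it exits within a bounded number of steps with probability bounded below.

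For $d\ge2$ we use three results from Lawler and Limic [8]. First, for $t\ge 1$ and $\|y\|\le t/C$ [8, Thm. 2.3.11],
$$p_t(y)=\frac{\exp\{-\|y\|^2/(2t)+O(t^{-1/2}+\|y\|^3/t^2)\}}{(2\pi t)^{d/2}\sqrt{\det\Sigma}} .\tag{2}$$
Together with (1), this yields, for all $y$ and $t\ge1$,
$$p_t(y)\le Ct^{-d/2}e^{-\|y\|^2/(Ct)}\le C(\sqrt t+\|y\|)^{-d}.\tag{3}$$

Second, for $d=2$ the potential kernel $a\ge0$ satisfies $a(0)=0$ and $P^sa=a+G_s$. With $\kappa=1/\omega$ and a constant $\kappa_0$ [8, Thm. 4.4.4],
$$a(y)=\kappa\log\|y\|+\kappa_0+O(\|y\|^{-2}).\tag{4}$$

Third, for $d\ge3$ put $\theta=d-2$. The Green's function $G=G_\infty$ satisfies $P^sG=G-G_s$ and [8, Thm. 4.3.1]
$$G(y)\sim\frac{2}{d\theta\omega}\|y\|^{-\theta}.\tag{5}$$
Thus the expected time spent at distance $r$ has asymptotic density $(2/\theta)\,r\,dr$.

**Lemma 1.** *Let $d\ge2$, let $\lambda$ be large, and let $r=\|y\|\ge\lambda^2$. For $s=\lfloor r^2/(2\lambda)\rfloor$,*
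$$\lambda^{-2}\le r^{d-2}e^{\lambda}G_s(y)\le\lambda^d .$$

*Proof.* For $1\le t<s$, put $x=r^2/(2t)>\lambda$. If $x\ge C_1\lambda$ for a suitable constant $C_1$, then (3) gives $p_t(y)\le r^{-d}e^{-\lambda}$. Otherwise the error term in (2) is bounded, so $p_t(y)=\Theta(r^{-d}x^{d/2}e^{-x})$. There are at most $r^2$ terms, which proves the upper bound. For the lower bound, keep the $\Theta(r^2/\lambda^2)$ terms with $\lambda+1\le x\le\lambda+2$. ∎

**Lemma 2.** *Let $d=2$, $s\ge1$, $r=\|y\|$ and $Z=a(y+b_s)$. Then $\mathsf E|Z-\mathsf EZ|^4\le C$. If $s\le r^2$, then also*
$$\sqrt{\operatorname{Var}Z}\le\kappa\sqrt s/r+Cs/r^2 .$$

*Proof.* Put $\rho=r+\sqrt s$ and $X=(1+\|y+b_s\|)/\rho$, so that $\mathsf EX^2\le C$. For $t\le1/2$, the event $X\le t$ involves at most $Ct^2\rho^2$ lattice points. By (3), each has probability at most $C/\rho^2$. Hence $\Pr[X\le t]\le Ct^2$ and $\mathsf E|\log X|^4\le C$. By (4), $\mathsf E|Z-\kappa\log\rho|^4\le C$, which proves the first claim.

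If $s\le r^2$, it follows that $\mathsf E|Z-a(y)|^4\le C$. On the event $\|b_s\|\le r/2$, (4) gives
$$Z-a(y)=\kappa\langle y,b_s\rangle/r^2+O\big((1+\|b_s\|^2)/r^2\big).$$
The two terms have $L^2$ norms at most $\kappa\sqrt s/r$ and $Cs/r^2$. The complementary event has probability $O(s^4/r^8)$. By Cauchy–Schwarz, it adds at most $Cs/r^2$ to the $L^2$ norm of $Z-a(y)$. ∎

Let $\tau_\ell$ be the first slot with $Y_k\in S$. Say that $\ell\in\Lambda$ is *touched* if $\tau_\ell<T$, and let $V$ be the number of touched sensors.

**Lemma 3.** *For $d\ge3$, $\mathsf EV=(\gamma+o(1))\mathsf ET$ as $N\to\infty$.*

*Proof.* Given the past at slot $k$, the expected number of cells of $b_k+S$ that lie in no later $b_t+S$ is $\gamma$. These cells are distinct for distinct $k$. Discarding the slots near the boundary gives $\mathsf EV\ge\gamma\mathsf ET-O_*(1)$.

Conversely, assign each touched sensor to the last slot $k<T$ with $Y_k\in S$. For fixed $j$, either $k\ge T-j$, or $Y$ avoids $S$ for the next $j$ slots. Hence $\mathsf EV\le\gamma_j\mathsf ET+j|S|$, where $\gamma_j$ is defined like $\gamma$ but with $1\le t\le j$. Finally, $\gamma_j\downarrow\gamma$. ∎

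### B. Distance-based scheduling policies

Each of our policies is specified by a function $s(y)$ that equals $1$ on $S$. An awake sensor receives the timer $s(Y_k)$. A sleeping sensor is called if $Y_k\in S$ and it is not due to wake in slot $k+1$. By induction, the controller always knows $b_k$ and the policy is error-free.

A sensor is *armed* at $k$ if it has a finite timer, or has just been called, after the decisions of slot $k$. It *retires* when it receives an infinite timer. Let $n_*$ bound the number of sensors armed at one time. By (1), each rule below satisfies
$$(1-\eta)\|y\|>R\quad\text{and}\quad\Pr\Big[\max_{t\le s(y)}\|b_t\|>\eta\|y\|\Big]\le\eta\qquad\text{whenever }1<s(y)<\infty.\tag{6}$$

The next lemma converts sums over wakes into sums over time.

**Lemma 4.** *Assume (6). Let $g,\hat g\ge0$, with $g$ bounded, satisfy $\hat g(z)\ge g(y)/s(y)$ whenever $s(y)<\infty$ and $\|z-y\|\le\eta\|y\|$. Then*
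$$(1-\eta)\,\mathsf E\sum_{\substack{\text{wakes with }k<T\\ \text{and a finite timer}}}g(Y_k)\le\mathsf E\sum_{k<T}\ \sum_{\ell\text{ armed at }k}\hat g(Y_k)+n_*\sup g .$$

*Proof.* Call a wake with displacement $y$ *calm* if the object stays within $\eta\|y\|$ of $b_k$ during the slots $k,\dots,k+s(y)-1$. Given the past, this has probability at least $1-\eta$. The sleep after a calm wake is not interrupted, so these intervals are disjoint for each sensor. Over such an interval, $\hat g$ sums to at least $g(y)$. At most $n_*$ of the intervals extend beyond slot $T-1$. ∎

In what follows, $r=\|y\|$.

**1) The line.** Let $r_0$ be a large constant depending on $\eta$, and put $r_1=(\log(1/\beta))^{1+2\eta}$. Use
$$s(y)=\begin{cases}1,&r\le r_0,\\ \lfloor r/R\rfloor,&r_0<r\le r_1,\\ \lfloor r^{1+\eta}\rfloor,&r>r_1.\end{cases}$$
Here $n_*=n=o(\mathsf ET)$. Apply Lemma 4 with $g=1$. We may take $\hat g(z)$ equal to $1$ for $|z|\le2r_0$, to $(1+O(\eta))R/|z|$ for $2r_0<|z|\le2r_1$, and to $C|z|^{-1-\eta}$ beyond. Summing over $z$ bounds the energy by $(2+O(\eta))R\log r_1+C$.

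Only sleeps that start at $r>r_1$ can be interrupted. By (1), the probability of this is at most $Ce^{-r^{1-\eta}/C}$. With this weight, Lemma 4 bounds the limiting call rate by
$$C\sum_{|z|>r_1/2}e^{-|z|^{1-\eta}/C}=o(\beta),$$
since $(1+2\eta)(1-\eta)>1$. This proves the upper bound in (i).

**2) The plane.** Put $U=(1+2\eta)/(\kappa\beta)$ and $\lambda=(1+3\eta)\log U$. Use
$$s(y)=\begin{cases}1,&r\le\lambda^3,\\ \lfloor r^2/(2\lambda)\rfloor,&\lambda^3<r\le e^U,\\ \infty,&r>e^U.\end{cases}$$
Armed sensors lie within $Ce^{2U}$ of the object, so $n_*=O_*(1)$.

A *spell* is a maximal interval $\sigma\le k<\sigma'$, with $\sigma'\le T$, during which a sensor is armed. Let $M$ be the total number of spells. All but $O_*(1)$ of them start with a call, so that $Y_\sigma\in S$, and end in retirement, so that $\|Y_{\sigma'}\|>e^U$. For any function $F$, telescoping gives
$$\mathsf E\sum_{\text{spells}}[F(Y_{\sigma'})-F(Y_\sigma)]=\mathsf E\sum_{k<T}\sum_{\ell\text{ armed}}(PF-F)(Y_k).\tag{7}$$

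*Calls.* Take $F=a$ in (7). The right side is at most $\mathsf ET$, so
$$(\kappa U-C)\,\mathsf EM\le\mathsf ET+O_*(1).\tag{8}$$
This bounds the calls to retired sensors.

Every other call interrupts a finite sleep that began at some $r>\lambda^3$. Put $s'=\lfloor r^2/(2(1+\eta)\log U)\rfloor$, so that $s'-s(y)\ge r$. If $Y$ reaches $S$ within $s(y)$ steps, then by (2) it makes at least $(\log r)/C$ expected visits to $0$ before time $s'$. By Lemma 1, the probability of interruption is therefore at most
$$C\,G_{s'}(y)/\log r\le C\lambda^2U^{-1-\eta}/\log r .$$
Apply Lemma 4 with $g(y)=\mathbf 1\{r>\lambda^3\}/\log r$, and with $\hat g(z)=C\lambda/(\|z\|^2\log\|z\|)$ on $2\le\|z\|\le2e^U$ and zero elsewhere. Since $\sum_z\hat g(z)\le C\lambda\log U$, these calls have rate $o(1/U)$. With (8), the total call rate is at most $(1+\eta)/(\kappa U)<\beta$.

*Energy.* Let $q=P(a^2)-a^2\ge0$. For $y\ne0$ we have $q(y)=\operatorname{Var}a(y+b_1)$, so (4) gives $q(y)\sim\kappa^2/r^2$. Let $Q$ be the common value in (7) for $F=a^2$.

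A sleep that ends in retirement starts within distance $e^U$ and lasts at most $e^{2U}$ slots. By (1), during any one finite sleep the object moves farther than $Ue^U$ with probability at most $U^{-4}$. If this does not happen in the last sleep of a spell, then $a(Y_{\sigma'})\le(1+\eta)\kappa U$. In all cases $a(Y_{\sigma'})\le CU$. Using (8),
$$Q\le(1+O(\eta))\kappa U\,\mathsf ET+CU^{-2}\mathsf EW+O_*(1).$$

Now apply Lemma 4 with $g=1$ and
$$\hat g(z)=\mathbf 1\{\|z\|\le2\lambda^3\}+(1+O(\eta))\,2\lambda q(z)/\kappa^2 .$$
There are at most $M$ retirements after slot $0$, so
$$\mathsf EW\le(1+O(\eta))\,2\lambda Q/\kappa^2+C\lambda^6\mathsf ET+O_*(1).$$
Since $\lambda/U^2\to0$, the bounds on $Q$ and $\mathsf EW$ show that the energy is at most
$$(1+O(\eta))\frac{2\lambda U}{\kappa}=(1+O(\eta))\frac{2\omega^2}{\beta}\log\frac1\beta .$$

For $D<1$, run this policy with budget $\beta/D$ with probability $D$, and otherwise let all sensors sleep forever. This proves the upper bound in (ii).

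**3) Three or more dimensions.** Put $\varepsilon=\beta-\gamma$ and $U=(1+\eta)\theta^{-1}\log(1/\varepsilon)$. Define
$$\lambda(r)=\theta\big((1+\eta)U-\log r\big),\tag{9}$$
and use
$$s(y)=\begin{cases}\max\{1,\lfloor r^2/U^{3/2}\rfloor\},&r\le U^3,\\ \lfloor r^2/(2\lambda(r))\rfloor,&U^3<r\le e^U,\\ \infty,&r>e^U.\end{cases}$$
Again $n_*=O_*(1)$.

*Energy.* In Lemma 4 with $g=1$, take $\hat g(z)=CU^{3/2}(1+\|z\|)^{-2}$ for $\|z\|\le2U^3$. Take $\hat g(z)=(2+O(\eta))\lambda(\|z\|)/\|z\|^2$ for $2U^3<\|z\|\le2e^U$, and zero beyond.

The sensors armed at slot $0$ contribute $O_*(1)$, by transience. Any other sensor is armed only from $\tau_\ell$ on. By the strong Markov property and (5), each touched sensor contributes in expectation at most
$$\max_{x\in S}\sum_zG(z-x)\hat g(z)\le CU^{3/2}\log U+(4+O(\eta))\int_0^{U+1}\big((1+\eta)U-u\big)\,du .$$
The right side is $(2+O(\eta))U^2$. Retirements after slot $0$ number at most $K+n_*\le|S|T+n_*$. By Lemma 3, the energy is at most $(2+O(\eta))\gamma U^2$.

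*Calls.* Every sleep is interrupted with conditional probability at most $Ce^{-\theta U}$. For $r\le U^3$ this follows from (1). For larger $r$, the probability is at most $\sum_{x\in S}G_{s(y)}(y-x)$. We bound this sum by (5) if $r>e^U$, and otherwise by Lemma 1 with parameter $\lambda(r)-1$.

Each call either occurs at some $\tau_\ell$ or interrupts a sleep begun after slot $0$. Therefore
$$\mathsf EK\le\mathsf EV+Ce^{-\theta U}\mathsf EW\le(\gamma+CU^2\varepsilon^{1+\eta}+o(1))\,\mathsf ET<\beta\,\mathsf ET .$$
This proves the upper bound in (iii).

### C. Lower bounds

We now consider an arbitrary policy. As in the observable-after-control relaxation of [1], we may let the controller know $b_0,\dots,b_k$ when it acts after slot $k$. "The past" includes this trajectory and the controller's random choices.

**1) The line.** Let $m(r)=\lceil r/R\rceil+C_0$. For a suitable constant $C_0$, an object at distance $r$ from a cell can be in that cell exactly $m(r)$ slots later. It uses steps of length $R$, a bounded number of correcting steps, and pauses.

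Let $r_0$ be a large constant, and put $r_1=(\log(1/\beta))^{1-\eta}$ and $m_1=m(r_1)$. For $r\le r_1$ and small $\beta$, such a path has probability at least $\sqrt\beta$.

Consider the pairs $(k,\ell)$ such that $k<T$, the object is farther than $Rm_1$ from the boundary, and $r=|b_k-\ell|\in[r_0,r_1]$. Call a pair *exposed* if, after the decisions of slot $k$, the sensor is not due to wake by slot $k+m(r)$. An error-free policy must then call it within $m_1$ slots with conditional probability at least $\sqrt\beta$. One call serves at most $m_1$ pairs. The expected number of exposed pairs is therefore at most $m_1\sqrt\beta\,\mathsf ET\le\mathsf ET$.

Call a pair *steady* if the object stays within $\eta r$ of $b_k$ through slot $k+m(r)$. By (1), this has conditional probability at least $1-\eta$. Let each steady, unexposed pair send weight $1/m(r)$ to the next wake of its sensor.

A wake at distance $r'$ receives weight only from pairs with $r'/(1+\eta)\le r\le r'/(1-\eta)$. Its total weight is thus at most
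$$\frac{m(r'/(1-\eta))}{m(r'/(1+\eta))}=1+O(\eta).$$
It follows that
$$(1+O(\eta))\,\mathsf EW\ge(1-\eta)\big(\mathsf ET-O_*(1)\big)\sum_{r_0\le r\le r_1}\frac2{m(r)}-\mathsf ET .$$
The sum is $2R\log r_1+O(1)$, which completes the proof of (i).

For $d\ge2$ we use potentials that have no drift while a sensor sleeps undisturbed. Let $F\ge0$ have finite support. Let $t_k$ be the number of slots left on the timer of sensor $\ell$ in slot $k$, before the decisions of that slot, with $t_k=0$ if it is awake. Define
$$\Phi_k^\ell=P^{t_k}F(Y_k),\qquad P^\infty F=0=\lim_{s\to\infty}P^sF .$$

**Lemma 5.** *For $k<T$, the drift $\mathsf E[\Phi^\ell_{k+1}-\Phi^\ell_k\mid\text{past}]$ is*

- *$0$, if the sensor is asleep and is not called;*
- *$P^sF(Y_k)-F(Y_k)$, if it is awake and receives the timer $s$;*
- *at most $\max F$ in absolute value, if it is called.*

*Moreover, $\sum_\ell\Phi_k^\ell\le C\|F\|_1\log N$ for $k\le T$ and $N\ge2$.*

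*Proof.* If the sensor is due in $t$ slots after the decisions, then $t_{k+1}=t-1$. So $\Phi^\ell_{k+1}$ has conditional mean $P^tF(Y_k)$, which gives the three cases. The last claim follows from $\sup_tp_t(z)\le C(1+\|z\|)^{-d}$, a consequence of (3). ∎

The increments are bounded and $\mathsf ET<\infty$, so these drifts may be summed between stopping times up to $T$.

**2) The plane.** Put $A=D/\beta$. Fix a Lipschitz probability density $h\le1+\eta$ on $\mathbb R$ that is supported on $[0,1]$ and symmetric about $1/2$. Define
$$\varphi(x)=\int_x^\infty(z-x)\,h(z/A)\,\frac{dz}A,\qquad F=\varphi\circ a .$$
The function $\varphi$ is convex and nonincreasing, with $\varphi(0)=A/2$, $\varphi'(0)=-1$ and $\varphi''(x)=h(x/A)/A$. So $F$ has finite support and maximum $A/2$.

We claim that for large $A$, all $y$ and all $s\ge1$,
$$P^sF(y)-F(y)\le c_1-(1-C/A)\mathbf 1\{y=0\},\qquad c_1=\frac{(1+\eta)^3\kappa^2}{4A\log A}.\tag{10}$$

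It suffices to treat finite $s$. Let $Z=a(y+b_s)$, whose mean is $\bar Z=a(y)+G_s(y)$. Taylor's theorem and Lemma 2 give
$$P^sF(y)-F(y)\le\varphi(\bar Z)-\varphi(a(y))+\frac{h(\bar Z/A)}{2A}\operatorname{Var}Z+\frac C{A^2}.\tag{11}$$
Here $\varphi(\bar Z)\le\varphi(a(y))$ and $\operatorname{Var}Z\le C$.

If $y=0$, then $\bar Z\ge1$, and (10) follows from $\varphi(1)-\varphi(0)\le-1+C/A$. If $y\neq0$ and $h(\bar Z/A)\le\log^{-2}A$, then the right side of (11) is at most $C/(A\log^2A)\le c_1$.

In the remaining case, the Lipschitz property of $h$ gives
$$\bar Z\ge\frac A{C\log^2A},\qquad\varphi'(\bar Z)\le-\frac1{C\log^4A}.$$
By convexity, $\varphi(\bar Z)-\varphi(a(y))\le G_s(y)\varphi'(\bar Z)$. Hence the right side of (11) is negative if $G_s(y)\ge(\log^5A)/A$.

Suppose instead that $G_s(y)<(\log^5A)/A$. Then $a(y)\ge\bar Z-1$, so $r\ge A$ by (4). Lemma 1 with $\lambda=(\log A)/(1+\eta)$ now forces $s<r^2/(2\lambda)$. Lemma 2 gives $\operatorname{Var}Z\le(1+o(1))\kappa^2/(2\lambda)$, and substitution in (11) proves (10).

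Sum the drifts in Lemma 5 over all sensors and all $1\le k<T$. Since $\Phi_T^\ell\ge0$,
$$(1-C/A)\,\mathsf E[H-1]\le c_1\mathsf EW+\tfrac A2\,\mathsf EK+C\|F\|_1\log N .$$
Divide by $\mathsf ET$, let $N\to\infty$, and use $A\beta=D$. We obtain
$$\liminf_N\mathcal E_N(\beta,D)\ge\frac{D/2-C/A}{c_1}=(1-O(\eta))\frac{2\omega^2D^2}\beta\log\frac1\beta ,$$
which completes the proof of (ii).

**3) Three or more dimensions.** Consider an error-free policy with call rate at most $\beta$. Let $K'$ count the calls made to sensors $\ell$ in slots later than $\tau_\ell$. We first show that, unless the energy is large, nearly every touched sensor needs a call by slot $\tau_\ell$. We then bound the energy needed to keep $K'$ small.

*First calls.* Let $V_0$ count the touched sensors that receive no call in any slot up to $\tau_\ell$. Then $K\ge K'+V-V_0$. For large $\rho$, take $F=(G-\rho^{-\theta})_+$. Since $G-\rho^{-\theta}\le F\le G$ and $P^sG\le G$, the drift at any wake is at most $\rho^{-\theta}$.

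By (5), $F$ is supported within distance $C\rho$ of the origin and $\|F\|_1\le C\rho^2$. We have $P^sF\le G$ everywhere. Outside twice the support radius, (3) gives $P^sF(y)\le C\rho^2\|y\|^{-d}$. Therefore
$$\sum_\ell\mathsf E\Phi_1^\ell\le\sum_\ell\sup_sP^sF(-\ell)\le C\rho^2\log(2+N/\rho).$$

Stop $\Phi^\ell$ at the earliest of $\tau_\ell+1$, $T$ and the slot of its first call. A sensor counted by $V_0$ is stopped at $\tau_\ell+1$, with timer $0$ and $\|Y\|\le2R$. Its potential is then at least $1/C$. Thus
$$\mathsf EV_0\le C\rho^{-\theta}\mathsf EW+C\rho^2\log(2+N/\rho),$$
and Lemma 3 yields
$$\mathsf EK'+(\gamma-\beta-o(1))\,\mathsf ET\le C\rho^{-\theta}\mathsf EW+C\rho^2\log(2+N/\rho).\tag{12}$$

If $\beta<\gamma$, take $\rho$ to be a sufficiently small constant multiple of $N$. Then (12) shows that the energy is $\Omega(N^\theta)=\Omega(n^{1-2/d})$.

Now let $\varepsilon=\beta-\gamma\ge0$. Consider policies whose energy stays bounded along a sequence $N\to\infty$; if there are none, there is nothing to prove. Taking $\rho=\sqrt N$ in (12) gives
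$$\mathsf EK'\le(\varepsilon+o(1))\,\mathsf ET.\tag{13}$$

*Repeated calls.* Fix a smooth nonincreasing function $f$ that equals $1$ on $(-\infty,\eta]$ and $0$ on $[1,\infty)$, with
$$|f'(x)|\le2(1-x)/(1-\eta)^3\qquad(0\le x\le1).$$
Such a function exists because the right side has integral greater than $1$ over $[\eta,1]$. For large $U$, define $\Psi(y)=f(U^{-1}\log\|y\|)$, with $\Psi(0)=1$. Let $\lambda(r)$ be as in (9), and put $\delta=e^{-\theta(1+2\eta)U}$.

Call a wake *risky* if $r\le e^U$ and its timer is at least
$$s^*(y)=\begin{cases}\lceil U^6\rceil+1,&r\le U^3,\\ \lfloor r^2/(2\lambda(r))\rfloor,&U^3<r\le e^U.\end{cases}$$
By (2) in the first range and Lemma 1 in the second, $G_{s^*}(y)\ge G(0)\delta$.

A risky wake has $y\ne0$, because the policy is error-free. So the object enters the sensor's cell within $s^*-1$ slots with probability at least $G_{s^*}(y)/G(0)\ge\delta$. When it does, either a call has interrupted this sleep or the problem has ended. The second alternative concerns only $O_*(1)$ wakes, since $r$ and $s^*$ are bounded independently of $N$. Hence the expected number of risky wakes after the times $\tau_\ell$ is at most $\mathsf EK'/\delta+O_*(1)$.

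We claim that every other wake satisfies
$$\Psi(y)-P^s\Psi(y)\le c_2,\qquad c_2=\frac{1+O(\eta)}{2U^2}.\tag{14}$$
If $r>e^U$, then $\Psi(y)=0$. If $r\le U^3$, then in $s$ steps the walk cannot leave the region where $\Psi=1$.

Otherwise, put $x=U^{-1}\log r$ and $\nu=s/r^2$, so that $\nu\le1/(2\lambda(r))\le C/U$. Expand $\Psi(y+b_s)$ to second order about $y$. The third derivatives of $\Psi$ are $O(U^{-1}r^{-3})$ within distance $r/2$ of $y$, and $\Psi$ is bounded. So the remainder is at most
$$C\|b_s\|^3/(Ur^3)+C\|b_s\|^6/r^6 ,$$
whose mean is $O(U^{-5/2})$. The Laplacian of $\Psi$ for the inner product $\langle\cdot,\cdot\rangle$ is $(\theta f'(x)/U+f''(x)/U^2)/r^2$. Consequently,
$$\Psi(y)-P^s\Psi(y)\le\frac{\nu\theta|f'(x)|}{2U}+CU^{-5/2}\le\frac{|f'(x)|}{4U^2(1+\eta-x)}+CU^{-5/2},$$
which proves (14).

Apply Lemma 5 with $F=\Psi$ to each touched sensor, from slot $\tau_\ell+1$ to slot $T$. Its potential starts at $1$. In conditional mean it falls by at most $1$ at a call or a risky wake, and by at most $c_2$ at any other wake. Therefore
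$$\mathsf EV\le c_2\mathsf EW+(1+1/\delta)\,\mathsf EK'+C\|\Psi\|_1\log N+O_*(1).$$
By Lemma 3 and (13), the limiting energy is at least $(\gamma-2\varepsilon/\delta)/c_2$.

If $\varepsilon=0$, then $U$ can be arbitrarily large, which contradicts bounded energy. If $\varepsilon>0$ is small, choose $U$ so that $\delta=\varepsilon^{1-\eta}$. The bound becomes $(1-O(\eta))\,2\gamma\theta^{-2}\log^2(1/\varepsilon)$. This completes the proof of Theorem 1. ∎

## IV. Results for Priced Calls

Suppose that one call costs as much as $w$ awake slots. Let $J_N(w)$ be the infimum, over error-free policies, of the energy plus $w$ times the call rate.

When the energy price of [1] is below $\min_{z\in S}\mu(z)$, the $\mathrm{Q_{MDP}}$ policy activates exactly the sensors in $b_k+S$. Without timers, each newly activated sensor needs a call. As $N\to\infty$, its cost is therefore
$$|S|+w\sum_z\mu(z)\,|(z+S)\setminus S| ,$$
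which is linear in $w$ in every dimension. The following corollary gives the largest possible improvement, with $\sim$ understood as in Section II-C.

**Corollary 1.** *As $w\to\infty$,*
$$\begin{aligned}J(w)&\sim2R\log\log w&&(d=1),\\ J(w)&\sim2\omega\sqrt{w\log w}&&(d=2),\\ J(w)-\gamma w&\sim2\gamma(d-2)^{-2}\log^2w&&(d\ge3).\end{aligned}$$

*Proof.* For the upper bounds, apply Theorem 1 with $\beta=1/w$, $\beta=\omega\sqrt{(\log w)/w}$ and $\beta=\gamma+1/w$, respectively.

For the lower bounds, take near-optimal policies along a subsequence that attains $\liminf_NJ_N(w)$ and on which the call rate converges. Let $\beta$ be that limit plus $1/w$. Then
$$\liminf_NJ_N(w)\ge\liminf_N\mathcal E_N(\beta,1)+w\beta-1 .$$
In the three cases, the upper bounds force $\beta\le w^{-1+o(1)}$, $\beta\le w^{-1/2+o(1)}$ and $0<\beta-\gamma\le w^{-1+o(1)}$. Theorem 1 gives the first and third claims directly. In the plane it gives the lower bound $(1-o(1))\omega^2(\log w)/\beta+w\beta-1$, and the arithmetic–geometric mean inequality finishes the proof. ∎

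For example, let the object choose uniformly among its own cell and its $2d$ neighbors. On a line, the cost $3+2w/3$ of the scheduling policy falls to $(2+o(1))\log\log w$. In the plane, the cost $5+12w/5$ falls to $(4\pi/5+o(1))\sqrt{w\log w}$. No error-free policy does better to leading order.

## V. Conclusions

For symmetric bounded-step walks with pauses on large grids, we found how far timers can replace the wake-up mechanism assumed in [1]. On a line, the call rate of error-free tracking can be made doubly exponentially small in the energy $\mathcal E$. In the plane it decays only like $(\log\mathcal E)/\mathcal E$. In higher dimensions, bounded energy cannot bring it down to the capacity of the step set. In each case a rule based only on a sensor's distance from the object is asymptotically optimal.

These are leading-order results, and they do not identify the best policy at moderate call rates. The exact tradeoff with tracking errors in dimensions other than two remains open, as does the extension to the overlapping and noisy sensing models of [1].

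## References

[1] G. K. Atia, V. V. Veeravalli and J. A. Fuemmeler, "Sensor scheduling for energy-efficient target tracking in sensor networks," arXiv:1009.2997, 2010.

[2] J. A. Fuemmeler and V. V. Veeravalli, "Smart sleeping policies for energy efficient tracking in sensor networks," *IEEE Trans. Signal Process.*, vol. 56, no. 5, 2008.

[3] J. A. Fuemmeler, G. K. Atia and V. V. Veeravalli, "Sensor management for tracking in sensor networks," arXiv:1009.3167, 2010.

[4] S. Pattem, S. Poduri and B. Krishnamachari, "Energy-quality tradeoffs for target tracking in wireless sensor networks," in *Proc. IPSN*, 2003.

[5] B. Hajek, K. Mitzel and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

[6] M. E. Muller, "Some continuous Monte Carlo methods for the Dirichlet problem," *Ann. Math. Statist.*, vol. 27, 1956.

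[7] F. Spitzer, *Principles of Random Walk*, 2nd ed. Springer, 1976.

[8] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
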